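# Forging Dependence with the Crossover Process: The Exact Order of Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Crossover Process (CP) of Nock, Patrini, Lattimore and Caetano re-pairs two blocks of features across the examples of a sample. This alters their dependence and leaves their marginals intact. We determine how closely it can imitate a prescribed dependence, measured in the norm that underlies the Hilbert-Schmidt Independence Criterion. For $m$ examples, kernels of rank at most $r$, and targets containing a fraction $\eta$ of independent pairs, the optimal worst-case error is

$$\Theta\left(\min\left\{\sqrt{\frac m\eta},\ \frac r\eta,\ \frac{m^{2/3}}{(\log m)^{1/6}},\ \frac{r^2}{(\log r)^{1/2}}\right\}\right).$$

Sampling noise in this norm is $O(\sqrt m)$. Hence a dependence can always be erased down to the order of the noise, but some dependences cannot be forged to that precision by any CP that preserves marginals. The obstruction appears at rank $(m\log m)^{1/4}$, and it also holds for Gaussian kernels.

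**Keywords**: Data protection, Statistical independence, Kernel methods, Rounding, Lower bounds.

## 1 Introduction

This paper asks how much control the owner of a dataset has over its joint distribution when the marginals must stay as they are.

Suppose that a clinic publishes records with one block of behavioural features and one block of clinical features. It wants to conceal how the two are related. Making them independent would reveal that the data were treated. So the clinic picks a plausible joint distribution with the same marginals, and re-pairs the blocks to imitate it. An analyst then compares the release with that distribution using a kernel test. Can the clinic always pass?

Nock et al. (2016) introduced the CP for this kind of protection, with the aim of moving measures of dependence in any direction. Their guarantee on what repeated swaps achieve concerns one target, independence, and brings the unnormalised Hilbert-Schmidt Independence Criterion (HSIC) towards a floor of order $m$. It leaves open whether this floor is necessary, and whether other targets can be reached as precisely.

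Both are questions about rounding a doubly stochastic matrix to a permutation. Arora et al. (2002) round by merging matchings along short pieces of alternating cycles. Chekuri et al. (2011) obtain a random matching that loses a fraction $\gamma$ of the mass, with tail exponents weakened by a factor $\gamma$. Balancing $\gamma m$ against $\sqrt{m/\gamma}$ shows that the exponent $2/3$ in our upper bound is implicit in this work. For a bounded number of statistics, Grandoni and Zenklusen (2010) and Grandoni et al. (2014) place the cuts by topological arguments. Hogan et al. (2026) use necklace splitting to match $k$ statistics of the uniform target with error $O(k^2)$. We know of no earlier lower bound above $\sqrt m$ for our problem, and of no upper bound $o(m^{2/3})$.

> In short, forging a dependence is polynomially less precise than erasing one. The error grows from $\sqrt m$ to almost $m^{2/3}$, and from $r$ to almost $r^2$.

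Our **main contribution** is the exact order of the error in all three parameters. It has two parts:

- (i) a family of targets that no permutation can approach;
- (ii) upper bounds that match it, logarithms included.

Part (ii) builds on the merging and splitting ideas above. These treat statistics as arbitrary bounded vectors, and we show that no such argument can produce the logarithmic gains. We obtain them from a transport lemma specific to cross-covariances. The idea that covariances admit a $\sqrt{\log}$ saving comes from the work on microaggregation by Boedihardjo et al. (2024) and Jain et al. (2022). Our lemma and its proof differ from theirs.

**Organisation of the paper.** §2 sets notations and §3 states the main theorem. §4 gives the lower bounds. §5 and §6 give the upper bounds, and §7 concludes. Proofs are in §8.

## 2 General notations and definitions

**Crossover setting.** The features of $m$ examples are split into an anchor set and a shuffle set. A CP multiplies the shuffle block by an $m\times m$ matrix. If it preserves the empirical distribution of that block, its effect is that of a permutation matrix $P$, where $P_{ij}=1$ means that anchor $i$ receives shuffle part $j$. The same holds for any composition of such CPs on the same split.

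Let $K^u,K^v$ be kernel matrices on the two blocks, with rank at most $r$ and diagonal entries at most $1$. Equivalently, they are the Gram matrices of vectors $a_1,\dots,a_m$ and $b_1,\dots,b_m$ in the unit ball of $\mathbb R^r$. Taking $r\ge m$ removes the rank constraint.

**Matrix quantities.** Unmarked norms are Euclidean or Frobenius. Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. We write $E_{ij}$ for the matrix units and set $U=\frac1m\mathbf 1\mathbf 1^\top$. The *mass* of a matrix is the sum of its entries. A *partial permutation* is a 0/1 matrix with at most one $1$ in each row and column. Its zero rows and columns are *free*. For $X\in\mathbb R^{m\times m}$, let

$$\Gamma(X)=\sum_{i,j}X_{ij}\,a_ib_j^\top,\qquad\text{so that}\qquad\|\Gamma(X)\|^2=\operatorname{tr}(X^\top K^uXK^v).$$

A *target* is a doubly stochastic matrix $M$. Thus $M/m$ is an arbitrary joint distribution with the marginals of the sample. The target is *$\eta$-diluted* if $M\ge\eta U$ entrywise.

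**Definition 1.** The error for target $M$ is $\operatorname{err}(M)=\min_P\|\Gamma(P-M)\|$, where $P$ ranges over permutation matrices. We let $\Delta(m,r,\eta)$ be its supremum over all kernels as above and all $\eta$-diluted targets.

The quantity $\|\Gamma(P-M)\|$ is $m$ times the maximum mean discrepancy (Gretton et al., 2012) between release and target, for the product kernel. For $M=U$, its square is exactly the HSIC of the release as defined by Nock et al. The only $1$-diluted target is $U$, and every target is $0$-diluted.

## 3 The precision of the Crossover Process

**Theorem 2.** For all $m,r\ge2$ and $\eta\in[0,1]$, with $1/0=\infty$,

$$\Delta(m,r,\eta)\ \asymp\ \Phi:=\min\left\{\sqrt{\frac m\eta},\ \frac r\eta,\ \frac{m^{2/3}}{(\log m)^{1/6}},\ \frac{r^2}{(\log r)^{1/2}}\right\}.$$

(proof in Subsection 8.9) The cases $\eta=1$ and $\eta=0$ read as follows.

**Corollary 3.**

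- (a) The smallest HSIC that a permutation CP can reach is $\Theta(\min\{m,r^2\})$ in the worst case.
- (b) For arbitrary targets and unrestricted rank, the worst-case squared error is $\Theta(m^{4/3}/(\log m)^{1/3})$.
- (c) All targets can be reached within $O(\sqrt m)$, for all kernels of rank at most $r$, if and only if $r=O((m\log m)^{1/4})$.

To interpret (c), draw $m$ independent pairs from $M/m$ and let $X$ count them. Then $\mathbb E\|\Gamma(X-M)\|^2\le m$. By Markov's inequality, the test that rejects when $\|\Gamma(X-M)\|>\sqrt{m/\alpha}$ has level $\alpha$. Fix $\alpha$ and let $m$ and $r/(m\log m)^{1/4}$ be large enough. Then there are targets for which this test rejects every permutation CP.

**Remark.** By (a), the order of the floor in Nock et al. (2016, §6) is optimal for unrestricted rank. We do not use the contraction factor $e^{-8\epsilon}$ stated there for $\epsilon m$ swaps, which is too strong. Take two equal features with three equally frequent values, and equality kernels. A swap lowers the trace of the contingency table by at most $2$, so at least a fraction $(1-3\epsilon)^2$ of the initial HSIC $2m^2/9$ remains. This fraction exceeds $e^{-8\epsilon}$ at $\epsilon=0.1$.

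## 4 The Crossover Process and unreachable targets

The first obstruction is that contingency tables have integer entries.

**Lemma 4.** For every $\eta$, $\Delta(m,r,\eta)\ge\frac15\min\{r,\lfloor\sqrt m\rfloor\}$.

(proof in Subsection 8.1) The second obstruction is much stronger.

**Theorem 5.** Let $p\ge1$ be an integer, let $L\ge2$ be even, and put $t=\lceil100\log(p^2L)\rceil$. If $p^2L\le m$, $p+t\le r$ and $\eta L\le1/32$, then

$$\Delta(m,r,\eta)\ge\min\left\{\frac{p^2}{64\sqrt t},\ \frac{pL}3\right\}.$$

(proof in Subsection 8.2) Before dilution, the target is supported on $p^2$ disjoint cycles, and on each it is the average of the two perfect matchings. A permutation that respects a cycle must choose one matching, which costs order $L$ in an entry of $\Gamma$ reserved for that cycle. A permutation that breaks a cycle lowers the trace of a $t\times t$ block of $\Gamma$. These losses all have the same sign, so they add up linearly.

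**Remark (Gaussian kernels).** Append a coordinate to each $a_i$ and $b_j$ to make it a unit vector, and use these vectors as raw features. On the sphere,

$$e^{-\|x-x'\|^2/2}=e^{-1}\sum_{k\ge0}\langle x,x'\rangle^k/k!.$$

So the Gaussian kernel matrices dominate $e^{-1}K^u$ and $e^{-1}K^v$ in the semidefinite order. Since $\operatorname{tr}(X^\top K^uXK^v)$ is monotone in each kernel, the lower bound of Corollary 3(b) holds for Gaussian kernels of unit bandwidth.

## 5 The Crossover Process and diluted targets

We begin the upper bounds with independence.

**Lemma 6.** $\operatorname{err}(U)\lesssim\min\{\sqrt m,r\}$.

(proof in Subsection 8.3) For other targets we first build a partial permutation and then complete it.

Fix $S=S(m)$ with $2^S\ge m\cdot m!$. Call a matrix *dyadic* if it is the mean of a list of $2^S$ permutation matrices. Rounding the weights of a Birkhoff decomposition shows that every doubly stochastic matrix is within entrywise $\ell_1$ distance $1$ of a dyadic one. This changes $\Gamma$ by at most $1$, which all our upper bounds absorb.

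**Lemma 7.** For an integer $L\ge2$, let

$$\theta=1-\prod_{s=1}^S\left(1-\frac1{Ls^2}\right)\in(0,2/L).$$

For every dyadic $X$ there is a random partial permutation $R$ with the following properties. Let $\Lambda$ be a linear map into $\mathbb R^D$ with $\|\Lambda(E_{ij})\|\le1$ for all $i,j$, and put $V=\Lambda(R-(1-\theta)X)$. Then:

- (a) $\mathbb E\|V\|^2\le24Lm$;
- (b) $\mathbb E\|V\|^2\le5m$ if $\Lambda(E_{ij})$ depends only on $i$, or only on $j$;
- (c) some outcome has $\|V\|\le24L\sqrt D$.

(proof in Subsection 8.4) For a diluted target, the rows and columns left free by $R$ can be used to imitate the independent part.

**Theorem 8.** If $M$ is $\eta$-diluted with $\eta>0$, then $\operatorname{err}(M)\lesssim\min\{\sqrt{m/\eta},\,r/\eta\}$. Consequently, every target satisfies $\operatorname{err}(M)\lesssim m^{2/3}$.

(proof in Subsection 8.5)

## 6 The Crossover Process and arbitrary targets

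Completing $n$ free rows arbitrarily costs $O(n)$. The next lemma does better when the free rows and columns resemble those of the missing mass. For $t>0$ and $\xi\in\mathbb R^m$, define the seminorm

$$\|\xi\|_{a,t}^2=\sum_{i,k}\xi_i\xi_k\,e^{t\langle a_i,a_k\rangle},$$

and define $\|\xi\|_{b,t}$ in the same way.

**Lemma 9.** Let $R$ be a partial permutation with free rows $I$ and free columns $J$, and let $n=|I|$. Let $Y\ge0$ have mass $n$. For every $t>0$, some permutation $P$ satisfies

$$\|\Gamma(P-R-Y)\|\le\frac{2n+\|Y\mathbf 1-\mathbf 1_I\|_{a,t}+\|Y^\top\mathbf 1-\mathbf 1_J\|_{b,t}}{\sqrt t}+O(n^{2/3}).$$

(proof in Subsection 8.6) At low rank, we supply $R$ and $Y$ by necklace splitting.

**Lemma 10.** For every dyadic $X$ and every linear map $\Lambda$ of rank at most $D$, there are a partial permutation $R$ and a matrix $Y\ge0$ of mass at most $8D$ such that $\Lambda(R+Y)=\Lambda(X)$.

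(proof in Subsection 8.7)

**Theorem 11.** Every target satisfies

$$\operatorname{err}(M)\lesssim\min\left\{\frac{m^{2/3}}{(\log m)^{1/6}},\ \frac{r^2}{(\log r)^{1/2}}\right\}.$$

(proof in Subsection 8.8) The product form of $a_ib_j^\top$ is essential here. Suppose it could be replaced by an arbitrary vector in the unit ball of $\mathbb R^{r^2}$. Then one coordinate could flag the pairs that leave their cycle in the proof of Theorem 5. The factor $\sqrt t$ would disappear, and the lower bound would become $\min\{m^{2/3},r^2\}$.

## 7 Discussion and conclusion

Theorem 2 determines how far a guarantee for erasing dependence extends to other targets. At unrestricted rank, mixing in a constant fraction of independent pairs is necessary and sufficient for a worst-case error of $O(\sqrt m)$. A fraction below $(\log m/m)^{1/3}$ does not change the order of the error.

Nock et al. restrict shuffles to act within classes, so as to preserve the mean operator. For a target that respects classes, our upper bounds apply class by class, with dilution measured within each class.

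The results are worst-case and concern a fixed split. The upper bounds are existence statements, and we make no claim about running time. The case of two kernels with very different ranks remains open.

## 8 Proofs

We use three classical results.

**Shapley–Folkman** (Starr, 1969). Let $\xi_1,\dots,\xi_n$ be finitely supported random vectors in $\mathbb R^D$ of norm at most $\rho$. Then there are points $x_i$ in their supports with $\|\sum_i(x_i-\mathbb E\xi_i)\|\le\rho\sqrt D$.

**Hobby–Rice** (1965). For any $D$ integrable functions on an interval, some $\pm1$-valued step function with at most $D$ sign changes is orthogonal to all of them.

**Johnson–Lindenstrauss** (1984). For $N\ge2$ vectors of norm at most $1$ and $\varepsilon\in(0,1)$, there are $N$ vectors in dimension $O(\varepsilon^{-2}\log N)$ whose inner products differ from the original ones by at most $\varepsilon$.

### 8.1 Proof of Lemma 4

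Let $q=\min\{r,\lfloor\sqrt m\rfloor\}$ and $g=\lceil\sqrt m/2\rceil$. Then $qg\le m$ and $g^2/m\in[1/4,4/5]$. For each $k\le q$, give $g$ indices the vectors $a_i=b_i=e_k$. Set all other vectors to zero. In the leading $q\times q$ block, $\Gamma(U)$ has all entries equal to $g^2/m$, while $\Gamma(P)$ has integer entries. Hence $\operatorname{err}(U)\ge q/5$. Finally, $U$ is $\eta$-diluted for every $\eta$. ∎

### 8.2 Proof of Theorem 5

**The sample.** Call $N=p^2L$ of the indices *active*, and label them by triples $(k,l,h)\in[p]\times[p]\times\mathbb Z_L$. The indices with a given $(k,l)$ form a cycle. The successor of $j=(k,l,h)$ is $j^+=(k,l,h+1)$.

Choose unit vectors $z_i\in\mathbb R^t$ for the active indices such that $|\langle z_i,z_j\rangle|\le1/5$ for $i\ne j$. They exist because, by Hoeffding's inequality, normalised random sign vectors fail with probability less than $N^2e^{-t/50}\le1$. Put

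$$w_j=\frac{z_j+z_{j^+}}{2(1+\langle z_j,z_{j^+}\rangle)}.$$

Then $\|w_j\|\le1$, and

$$\langle z_i,w_j\rangle=\tfrac12\ \text{ if }i\in\{j,j^+\},\qquad|\langle z_i,w_j\rangle|\le\tfrac14\ \text{ otherwise}.\tag{1}$$

For $i=(k,l,h)$, define vectors in $\mathbb R^t\oplus\mathbb R^p$ by

$$a_i=\tfrac1{\sqrt2}\big(z_i,\,(-1)^he_k\big),\qquad b_i=\tfrac1{\sqrt2}\big(w_i,\,(-1)^he_l\big).$$

For inactive indices, set $z_i,w_i,a_i,b_i$ to zero.

**The target.** Let $X_{jj}=X_{j^+j}=1/2$ for active $j$, let $X_{jj}=1$ for inactive $j$, and let all other entries be zero. Take $M=(1-\eta)X+\eta U$.

Fix a permutation $P$. Call a pair $(i,j)$ *stray* if $i$ is active, $P_{ij}=1$ and $X_{ij}=0$. Let $n$ be the number of stray pairs.

**Case 1: $n\ge p^2/4$.** Define $T(A)=\sum_{i,j}A_{ij}\langle z_i,w_j\rangle$. This is twice the trace of the leading $t\times t$ block of $\Gamma(A)$, so $T(A)\le2\sqrt t\,\|\Gamma(A)\|$. By (1), $T(X)=N/2$ and $T(U)\ge-N/4$. Therefore

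$$T(M)\ge\frac N2-\eta N\ge\frac N2-\frac{p^2}{32}.$$

Again by (1),

$$T(P)\le\frac N2-\frac n4\le\frac N2-\frac{p^2}{16}.$$

Subtracting gives $\|\Gamma(M-P)\|\ge p^2/(64\sqrt t)$.

**Case 2: $n<p^2/4$.** Consider the trailing $p\times p$ block of $\Gamma$. It vanishes for $X$, because the pairs $(j,j)$ and $(j^+,j)$ contribute with opposite signs. It vanishes for $U$, because $L$ is even. So it vanishes for $M$.

In this block, a non-stray pair of $P$ in cycle $(k,l)$ contributes only to entry $(k,l)$. A stray pair contributes to at most one entry. Hence at least $p^2-2n>p^2/2$ cycles $(k,l)$ have both of the following properties:

- none of their rows lies in a stray pair;
- no stray pair contributes to entry $(k,l)$.

On such a cycle, $P$ consists of all the pairs $(j,j)$ or of all the pairs $(j^+,j)$. Entry $(k,l)$ is then $\pm L/2$. Thus $\|\Gamma(P-M)\|\ge\frac L2\sqrt{p^2/2}\ge pL/3$. ∎

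### 8.3 Proof of Lemma 6

The case $m=1$ is trivial. Bars denote averages. For a uniformly random permutation, the variance formula for linear permutation statistics gives

$$\mathbb E\|\Gamma(P-U)\|^2=\frac1{m-1}\sum_i\|a_i-\bar a\|^2\sum_j\|b_j-\bar b\|^2\le2m.$$

For the bound $O(r)$, maintain a partition of the rows and columns into cells $(I,J)$ with $|I|=|J|$. The partition defines the doubly stochastic matrix that is uniform on each $I\times J$. Start with a single cell, which gives $U$. In each round, halve every cell of size $k\ge2$, as follows.

**Columns.** Split $J$ into $J_1,J_2$ of sizes $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Let $w_J=\bar b_{J_1}-\bar b_{J_2}$. A uniformly random split has

$$\mathbb E\|w_J\|^2=\frac k{k_1k_2}\cdot\frac1{k-1}\sum_{j\in J}\|b_j-\bar b_J\|^2\le\frac9k.$$

Fix a split with $\|w_J\|\le3/\sqrt k$.

**Rows.** Let $x_i$ indicate that row $i$ goes with $J_1$. The change in $\Gamma$ over the round is

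$$\sum_{(I,J)}\sum_{i\in I}(x_i-k_1/k)\,a_iw_J^\top.\tag{2}$$

Consider the polytope defined by $0\le x_i\le1$, by $\sum_{i\in I}x_i=k_1$ for each cell, and by the vanishing of (2). It contains the point $x_i=k_1/k$. In the manner of Beck and Fiala (1981), take a vertex and count its fractional coordinates, say $F$. A cell with one fractional coordinate has at least two. So these coordinates are determined by at most $r^2+F/2$ equations, and $F\le2r^2$.

Now round in pairs (Srinivasan, 2001). Take two fractional coordinates in one cell. Move them by opposite random amounts of mean zero, staying in $[0,1]$, so that one becomes integral. At most $2r^2$ such steps are needed. Each adds to (2) a martingale difference of norm at most $2\max_J\|w_J\|$. So some outcome changes $\Gamma$ by $O(r\max_J\|w_J\|)$.

Round $h=0,1,\dots$ takes place only if $2^h<m$, and its cells have size at least $\lfloor m/2^h\rfloor\ge m/2^{h+1}$. The process ends at a permutation, after a total change of order at most $r\sum_{2^h<m}\sqrt{2^h/m}\lesssim r$. ∎

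### 8.4 Proof of Lemma 7

**Merging.** We use the scheme of Arora et al. (2002). At level $s$ we hold a list of $2^s$ partial permutations with mean $X_s$, starting from $X_S=X$. View them as bipartite matchings. Together they have at most $2^sm$ edges.

Group the matchings in pairs. In each pair, give the edges of one matching the sign $\epsilon_e=+1$ and those of the other the sign $\epsilon_e=-1$. Each pair forms a multigraph whose components are alternating paths and cycles, where a double edge counts as a cycle.

Delete a set $Z$ of edges, and also write $Z$ for the matrix $\sum_{e\in Z}E_e$. Call the remaining components of each pair *pieces*. For each piece $c$, choose a sign $\sigma_c$ and keep the edges of that sign. Each pair becomes a single partial permutation, and

$$X_{s-1}-X_s=2^{-s}\Big(\sum_c\sigma_cW_c-Z\Big),\qquad W_c=\sum_{e\in c}\epsilon_eE_e.\tag{3}$$

The output is $R=X_0$.

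**Random choices.** At level $s$, let $\ell_s=Ls^2$. Divide each path or cycle into blocks of $\ell_s$ consecutive edges and at most one shorter block. Independently in each block, delete at most one edge, so that each edge is deleted with probability $1/\ell_s$. Every full block loses an edge, so every piece has fewer than $3\ell_s$ edges. Then choose the signs independently and uniformly.

Conditionally on the earlier levels, $\mathbb EZ=2^sX_s/\ell_s$. By (3), the matrix

$$N_s:=X_{s-1}-(1-1/\ell_s)X_s=2^{-s}\Big(\sum_c\sigma_cW_c-(Z-\mathbb EZ)\Big)$$

has conditional mean zero. Moreover,

$$R-(1-\theta)X=\sum_{s=1}^S\lambda_sN_s,\qquad\lambda_s=\prod_{s'<s}(1-1/\ell_{s'})\le1.$$

**Part (a).** We have $\|\Lambda(W_c)\|\le|c|$ and $\sum_c|c|^2\le3\ell_s2^sm$. Each of the at most $2^sm$ blocks contributes variance at most $1$ to $\Lambda(Z)$. So $\mathbb E\|\Lambda(N_s)\|^2\le4\ell_s2^{-s}m$. The $\Lambda(N_s)$ are orthogonal martingale differences and $\sum_{s\ge1}s^22^{-s}=6$. This gives (a).

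**Part (b).** The two edges at a vertex of degree two have opposite signs, and a piece has at most two vertices of degree one. Hence $\|\Lambda(W_c)\|\le2$. It follows that $\mathbb E\|\Lambda(N_s)\|^2\le5\cdot2^{-s}m$, and summing gives (b).

**Part (c).** At each level, apply Shapley–Folkman first to the blocks and then to the pieces. This gives choices for which $\|\Lambda(N_s)\|\le2^{-s}(1+3\ell_s)\sqrt D$. Summing gives (c). ∎

### 8.5 Proof of Theorem 8

Take $L=\lceil2/\eta\rceil$, so that $\theta<\eta$. Then $M=(1-\theta)X+\theta U$ for a doubly stochastic $X$, which we may assume dyadic. Apply Lemma 7(a) and (c) to

$$\Lambda(E_{ij})=\frac12\begin{pmatrix}a_i\\1\end{pmatrix}\begin{pmatrix}b_j\\1\end{pmatrix}^{\!\top}.$$

We obtain $R$ with $\|V\|\lesssim\min\{\sqrt{mL},\,rL\}$.

Let $I,J$ be the free rows and columns of $R$, and put

$$n=|I|,\quad\alpha=\sum_{i\in I}a_i,\quad\beta=\sum_{j\in J}b_j,\qquad n'=\theta m,\quad\alpha'=\theta\sum_ia_i,\quad\beta'=\theta\sum_jb_j.$$

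The four blocks of $2V$ are $\Gamma(R-(1-\theta)X)$, $\alpha'-\alpha$, $(\beta'-\beta)^\top$ and $n'-n$. So each has norm at most $2\|V\|$.

By Lemma 6 on $I\times J$, some matching $Q$ of $I$ to $J$ has $\|\Gamma(Q)-\alpha\beta^\top/n\|\lesssim\min\{\sqrt m,r\}$. Also $\Gamma(\theta U)=\alpha'\beta'^\top/n'$, and

$$\frac{\alpha\beta^\top}n-\frac{\alpha'\beta'^\top}{n'}=(\alpha-\alpha')\frac{\beta^\top}n+\frac{\alpha'}{n'}\Big((n'-n)\frac\beta n+\beta-\beta'\Big)^{\!\top}.$$

Since $\|\beta\|\le n$ and $\|\alpha'\|\le n'$, this has norm at most $6\|V\|$. If $n=0$, take $Q=0$ and use $\|\Gamma(\theta U)\|\le n'\le2\|V\|$ instead. The permutation $R+Q$ proves the first claim.

For an arbitrary target $M$, apply the first claim to $(1-\eta)M+\eta U$ with $\eta=m^{-1/3}$. This gives $\operatorname{err}(M)\lesssim\eta m+\sqrt{m/\eta}\lesssim m^{2/3}$. ∎

### 8.6 Proof of Lemma 9

Assume $n\ge1$. Let $\mu=Y\mathbf 1$, $\nu=Y^\top\mathbf 1$ and $\xi=\mu-\mathbf 1_I$. Let $\Pi$ be the set of nonnegative matrices with row sums $\mathbf 1_I$ and column sums $\nu$. We claim that some $Y'\in\Pi$ satisfies

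$$\|\Gamma(Y-Y')\|\le(n+\|\xi\|_{a,t})/\sqrt t.\tag{4}$$

**Duality.** The set $\Gamma(\Pi)$ is nonempty, compact and convex. So it suffices to show that, for every matrix $A$ with $\|A\|=1$, the right-hand side of (4) bounds

$$\delta:=\langle A,\Gamma(Y)\rangle-\max_{Y'\in\Pi}\langle A,\Gamma(Y')\rangle.$$

By linear programming duality, the maximum equals $\sum_{i\in I}f_i+\sum_j\nu_jg_j$ for some $f,g\in\mathbb R^m$ with $f_i+g_j\ge a_i^\top Ab_j$ for all $i,j$. Define the convex function

$$\varphi(x)=\max_j\,(x^\top Ab_j-g_j).$$

Then $\varphi(a_i)\le f_i$ and $a_i^\top Ab_j\le\varphi(a_i)+g_j$. Hence $\delta\le\sum_i\xi_i\varphi(a_i)$.

**Smoothing.** Let $G$ be a centred Gaussian vector with covariance $t^{-1}$ times the identity. We have

$$|\varphi(x+G)-\varphi(x)|\le\|A^\top G\|,\qquad\mathbb E\|A^\top G\|^2=1/t.\tag{5}$$

Put $\tilde\varphi(x)=\mathbb E\varphi(x+G)$. By Jensen's inequality and (5), $\varphi\le\tilde\varphi\le\varphi+1/\sqrt t$. Therefore

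$$\delta\le n/\sqrt t+\sum_i\xi_i\tilde\varphi(a_i).$$

The law of $a_i+G$ has density $\rho_i(z)=\exp(t\langle a_i,z\rangle-t\|a_i\|^2/2)$ with respect to the law of $G$. The standard Gaussian computation gives $\mathbb E[\rho_i(G)\rho_k(G)]=e^{t\langle a_i,a_k\rangle}$. Since $\sum_i\xi_i=0$, Cauchy–Schwarz and (5) yield

$$\sum_i\xi_i\tilde\varphi(a_i)=\mathbb E\Big[(\varphi(G)-\varphi(0))\sum_i\xi_i\rho_i(G)\Big]\le\frac{\|\xi\|_{a,t}}{\sqrt t}.$$

This proves (4).

**Completion.** Repeat the argument on the columns of $Y'$. At a further cost of $(n+\|\nu-\mathbf 1_J\|_{b,t})/\sqrt t$, we obtain $Y''\ge0$ with row sums $\mathbf 1_I$ and column sums $\mathbf 1_J$. This is a doubly stochastic matrix on $I\times J$. By Theorem 8, or trivially if $n=1$, some matching $Q$ of $I$ to $J$ has $\|\Gamma(Q-Y'')\|\lesssim n^{2/3}$. Take $P=R+Q$. ∎

### 8.7 Proof of Lemma 10

We run the merging scheme (3) with different choices. At level $s$, list the edges of all the pairs, one component after another, following each path or cycle in order. Assign consecutive unit intervals to the edges. Apply Hobby–Rice to the vector-valued function equal to $\epsilon_e\Lambda(E_e)$ on the interval of $e$. Let $\tau_e\in[-1,1]$ be the integral of the resulting step function over that interval. Then

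$$\sum_e\tau_e\epsilon_e\Lambda(E_e)=0.\tag{6}$$

Delete each edge whose closed interval contains a sign change. Also delete the first edge of each cycle containing such an edge. Then $|Z|\le4D$. On each piece $c$, the value $\tau_e$ is constant and equal to $\pm1$, and we take it as $\sigma_c$. By (3) and (6),

$$\Lambda(X_s)=\Lambda(X_{s-1}+Y_s),\qquad Y_s=2^{-s}\sum_{e\in Z}(1+\tau_e\epsilon_e)E_e\ge0.$$

The mass of $Y_s$ is at most $8D2^{-s}$. Take $R=X_0$ and $Y=\sum_sY_s$. ∎

### 8.8 Proof of Theorem 11

We may assume that $M$ is dyadic.

**The bound in $m$.** Set $L=\lceil2(m/\log m)^{1/3}\rceil$ and $t=(\log m)/6$. Draw $R$ from Lemma 7 with $X=M$. Let $I,J$ be its free rows and columns, let $n=|I|$, and take $Y=(n/m)M$.

Lemma 7(b) with $\Lambda(E_{ij})=1$ gives $\mathbb E|n-\theta m|\lesssim\sqrt m$. In particular, $\mathbb En\lesssim m/L$. Together with Lemma 7(a) for $\Lambda=\Gamma$, it also gives

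$$\mathbb E\|\Gamma(R+Y-M)\|\le\mathbb E\|\Gamma(R-(1-\theta)M)\|+\mathbb E|n-\theta m|\lesssim\sqrt{mL}.$$

The matrix $(e^{t\langle a_i,a_k\rangle})_{i,k}$ is the Gram matrix of vectors $\psi_i$ of norm at most $e^{t/2}$. Lemma 7(b) with $\Lambda(E_{ij})=e^{-t/2}\psi_i$ therefore gives

$$\mathbb E\|Y\mathbf 1-\mathbf 1_I\|_{a,t}\le\mathbb E\|\theta\mathbf 1-\mathbf 1_I\|_{a,t}+e^{t/2}\,\mathbb E|n-\theta m|\lesssim e^{t/2}\sqrt m=m^{7/12}.$$

The same bound holds for the columns. Apply Lemma 9 to each outcome and take expectations:

$$\operatorname{err}(M)\lesssim\sqrt{mL}+\frac{m/L+m^{7/12}}{\sqrt{\log m}}+(m/L)^{2/3}\lesssim\frac{m^{2/3}}{(\log m)^{1/6}}.$$

**The bound in $r$.** Set $t=(\log r)/9$ and $\varepsilon=r^{-1/3}$. We first show that $O(r^2)$ linear constraints control $\|\cdot\|_{a,t}$.

Replace each $a_i$ by a nearest point in an $\varepsilon$-net of the unit ball of size at most $(3/\varepsilon)^r$. Each entry $e^{t\langle a_i,a_k\rangle}$ changes by at most $2t\varepsilon e^t$. On the net, this kernel is the Gram matrix of vectors of norm at most $e^{t/2}$. Applying Johnson–Lindenstrauss to them gives an $m\times m$ matrix $H^a$ of rank $O(r^{5/3}\log r)=O(r^2)$ such that

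$$|H^a_{ik}-e^{t\langle a_i,a_k\rangle}|\le(1+2t)e^t\varepsilon\le e^{3t}\varepsilon=1.$$

Hence $H^a\xi=0$ implies $\|\xi\|_{a,t}\le\|\xi\|_1$. Construct $H^b$ in the same way.

Now apply Lemma 10 to $M$ and to the map

$$\Lambda(X)=\big(\Gamma(X),\ \mathbf 1^\top X\mathbf 1,\ H^aX\mathbf 1,\ H^bX^\top\mathbf 1\big),$$

which has rank $O(r^2)$. Let $I,J$ be the free rows and columns of the resulting $R$, and let $n=|I|$.

- The first component gives $\Gamma(R+Y)=\Gamma(M)$.
- The second shows that $Y$ has mass $n$, so $n=O(r^2)$.
- The third gives $H^a(Y\mathbf 1-\mathbf 1_I)=0$, so $\|Y\mathbf 1-\mathbf 1_I\|_{a,t}\le2n$.
- The fourth gives the same bound for the columns.

Lemma 9 now yields

$$\operatorname{err}(M)\lesssim\frac n{\sqrt t}+n^{2/3}\lesssim\frac{r^2}{\sqrt{\log r}}.\qquad∎$$

### 8.9 Proof of Theorem 2

Theorems 8 and 11 give $\Delta\lesssim\Phi$.

For the lower bound, fix a large absolute constant $\Phi_0$. If $\eta\ge1/64$ or $\Phi\le\Phi_0$, Lemma 4 suffices. Otherwise $m$ and $r$ are large, $\Phi\le\min\{m,r^2\}$, and the definition of $\Phi$ gives

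$$\eta\Phi^2\le m,\qquad\eta\Phi\le r,\qquad\Phi^{3/2}(\log\Phi)^{1/4}\le m,\qquad\Phi(\log\Phi)^{1/2}\le2r^2.\tag{7}$$

Let $L$ be the largest even integer not exceeding

$$\min\left\{\frac1{32\eta},\ \frac{\Phi^{1/2}}{(\log\Phi)^{1/4}}\right\}.$$

This minimum is at least $2$, so $L$ is at least half of it. By (7), $\Phi/L\le64r$ and $\Phi^2/L\le64m$.

Put $p=\lfloor\Phi/(128L)\rfloor$. Then $p\le r/2$ and $p^2L\le\min\{m,\Phi^2\}$. Since $\Phi/L\ge\Phi^{1/2}(\log\Phi)^{1/4}$ is large, we also have $p\ge\Phi/(256L)$. Finally,

$$t=\lceil100\log(p^2L)\rceil\le\lceil200\log\Phi\rceil\le\sqrt\Phi/2\le r/2.$$

So the hypotheses of Theorem 5 hold. Its two terms satisfy

$$pL\ge\frac\Phi{256},\qquad\frac{p^2}{\sqrt t}\gtrsim\frac{\Phi\sqrt{\log\Phi}}{\sqrt{\log\Phi}}=\Phi.$$

Hence $\Delta\gtrsim\Phi$. ∎
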